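\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\alg}{\textsc{Graph-Ap}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\xs}{\mathbf{x}^\star}

\title{Technical Report: An Averaged Pursuit Approach for\\ Graph-Structured Sparsity at Any Condition Number}
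\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning and detection tasks require minimizing a nonlinear cost function over vectors supported on at most $k$ nodes of a graph that form at most $g$ connected components. The \textsc{Graph-Mp} algorithm of Chen and Zhou and its successors are known to converge linearly only when the restricted condition number $\kappa$ is close to $1$. We present \textsc{Graph}-structured \textsc{A}veraged \textsc{P}ursuit (\alg), a deterministic algorithm that works for every $\kappa$. It uses $O(\sqrt{\kappa}\log(1/\epsilon))$ gradients and $O(\kappa\log(1/\epsilon))$ nearly-linear time projections. It returns an estimate with $5k$ nodes and $g$ components whose error is optimal up to an absolute constant. It also returns a vector with $O(\kappa k)$ nodes and $O(\kappa g)$ components whose cost is at most the constrained minimum plus $\epsilon$. Here $\kappa$ is measured on supports of size $O(\kappa k)$, and we prove that this size is necessary. For cardinality and rank constraints, the method enlarges the sparsity or rank by a factor of only $(1+\nu)\kappa$, for any fixed $\nu>0$. This improves both the sparsity and the gradient complexity obtained by Axiotis and Sviridenko, and it removes the dependence on $\epsilon$ from their rank bound. For cardinality the factor is sharp: achieving $(1-\nu)\kappa$ takes exponentially many gradient queries.
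\end{abstract}

\section{Introduction}

High-dimensional signals on networks, such as disease outbreaks or active gene pathways, tend to occupy a few connected regions. \textbf{Structured sparsity models} express such knowledge through a family $\M$ of admissible supports, and lead to the problem
\begin{equation}\label{eq:general}
\min_{\bx\in\R^n} f(\bx)\quad \text{s.t.}\quad \supp(\bx)\subseteq S\ \text{ for some } S\in\M ,
\end{equation}
with $f$ differentiable. We study the model $\M(k,g)$ of sets with at most $k$ nodes and at most $g$ connected components~\cite{his15}. The difficulty of the problem is governed by the ratio $\kappa=L/m$ of the restricted smoothness and restricted strong convexity constants of $f$. We write $\Delta$ for the gap between $f(\mathbf 0)$ and the constrained minimum, and $\epsilon$ for the target accuracy.

The closest earlier methods form two groups. \textbf{Approximate-projection methods} replace the NP-hard projection onto $\M(k,g)$ by the head and tail approximations of Hegde, Indyk and Schmidt~\cite{his15}. Chen and Zhou~\cite{cz16} carried this approach from least squares to general costs. Their main result~\cite[Theorems 6.3 and 6.4]{cz16} bounds the estimation error of \textsc{Graph-Mp} by a multiple of the restricted gradient at the true vector, provided that a certain shrinkage rate is below $1$. Even with a perfect head approximation, this forces their isometry constant $\delta=(\kappa-1)/(\kappa+1)$ below $1/54$. Hard thresholding and stochastic variants followed~\cite{zc16,zcy19,fht24}; the threshold reported in~\cite{zcy19} for the batch method on least squares is $\delta\le0.0527$. Frank--Wolfe methods~\cite{zs22} need no such threshold, but they work over a convex hull of the model and have sublinear rates.

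\textbf{Relaxed-sparsity methods} allow every $\kappa$ by returning a larger support. For a cardinality constraint $k$, greedy selection needs $O(\kappa k\log(\Delta/\epsilon))$ nonzeros~\cite{ssz10}, and hard thresholding needs $O(\kappa^2k)$~\cite{jtk14}. The latter extends to overlapping groups with a further logarithmic factor~\cite{jrd16}. The best bound we know of is due to Axiotis and Sviridenko~\cite{as21,as22}, whose analysis uses $(128\kappa+2)k$ nonzeros and $O(\kappa\log(\Delta/\epsilon))$ gradients. For a rank constraint they obtain rank $O(k(\kappa+\log(\Delta/\epsilon)))$ and leave the removal of the logarithm open. They also point out that their analysis does not pass automatically to other structures. Lin, Mirrokni and Woodruff~\cite{lmw26} showed, under a Small-Set Expansion hypothesis, that for any fixed $c>0$ sparsity $O(\kappa^{1-c}k)$ is out of reach in polynomial time.

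Our approach rests on two observations. 1) \textbf{Lossless projection.} If the support may grow by a constant factor, then one can match the best approximation error in $\M(k,g)$ exactly, in nearly-linear time. 2) \textbf{Variance pays for sparsification.} If the iterate is stored as the mean of a list of model-sparse vectors, then strong convexity lets us control the cost plus almost $m/2$ times the variance of the list. Keeping only $r$ members of the list costs $L/(2r)$ times that variance, so $r\approx\kappa$ members suffice. Our contributions are the following.
\begin{itemize}
\item \textbf{Estimation at every condition number.} \alg\ has the error guarantee of \textsc{Graph-Mp}, with the same output model $\M(5k,g)$, for every $\delta<1$. It solves no inner minimization problem, and its number of gradients scales as $\sqrt\kappa$ (Theorem~\ref{thm:est}). The condition on $f$ is imposed on supports of size $O(\kappa k)$.
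\item \textbf{A guarantee on the cost.} \alg\ reaches the constrained minimum up to $\epsilon$ with $5r k$ nodes and $2rg$ components, where $r=\lceil(1+\nu)\kappa\rceil$ does not depend on $\epsilon$ (Theorem~\ref{thm:opt}).
\item \textbf{Unconditional lower bounds.} With subexponentially many queries, the support cannot be held to $(1-\nu)\kappa k$ nodes, and estimation is impossible if the condition is imposed only on supports of size $o(\kappa)k$ (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}).
\item \textbf{New bounds for cardinality and rank.} We obtain sparsity or rank $\lceil(1+\nu)\kappa k\rceil$ with $O(\sqrt{\kappa/\nu}\,\log(\Delta/\epsilon))$ gradients (Theorem~\ref{thm:rank}).
\end{itemize}

Section 2 describes the model and the lossless projection, and Section 3 gives the algorithm. Sections 4 and 5 analyze its cost and its estimation error. Section 6 proves the lower bounds, Section 7 treats cardinality and rank, and Section 8 lists open questions.

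\section{Graph-Structured Sparsity Model}

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a graph on $\mathbb V=[n]$, and let $\gamma(S)$ count the connected components of the subgraph induced by $S$. Define
\[
\M(k,g)=\{S\subseteq\mathbb V: |S|\le k,\ \gamma(S)\le g\},\qquad
\X(k,g)=\{\bx:\supp(\bx)\subseteq S\text{ for some }S\in\M(k,g)\}.
\]
We fix $1\le g\le k\le n$. Norms are Euclidean. The vector $\bx_S$ agrees with $\bx$ on $S$ and is zero elsewhere, and $\nabla_Sf=(\nabla f)_S$. Running times count arithmetic operations, and in them $|\mathbb E|$ stands for $\max\{|\mathbb E|,n\}$. We use two algorithms of Hegde, Indyk and Schmidt~\cite{his15}. The second is their forest version of the Goemans--Williamson scheme; see also~\cite{his14} for its implementation.
\begin{itemize}
\item \textbf{Tail approximation.} Given $\bb\in\R^n$, one can find in time $O(|\mathbb E|\log^3n)$ a set $\mathrm T(\bb)\in\M(5k,g)$ with
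\begin{equation}\label{eq:tail}
\|\bb-\bb_{\mathrm T(\bb)}\|\le\sqrt7\,\min_{S\in\M(k,g)}\|\bb-\bb_S\|.
\end{equation}
\item \textbf{Prize-collecting Steiner forest.} Given positive integer edge costs and node prizes of $d$ bits, one can find in time $O(d|\mathbb E|\log n)$ a forest $F$ in $\mathbb G$ with at most $g$ trees such that
\begin{equation}\label{eq:pcsf}
\operatorname{cost}(F)+2\operatorname{miss}(F)\le2\operatorname{cost}(F')+2\operatorname{miss}(F')
\end{equation}
for every forest $F'$ in $\mathbb G$ with $g$ trees. Here $\operatorname{cost}$ is the total cost of the edges of a forest, and $\operatorname{miss}$ is the total prize of the nodes outside it.
\end{itemize}

The next lemma removes the factor $\sqrt7$ from~\eqref{eq:tail}. Its device of combining the solutions at two adjacent Lagrange multipliers comes from work on the $k$-MST problem~\cite{garg96,crw04}. For $g=1$, a polynomial-time statement of this kind also follows from algorithms for the quota Steiner tree problem~\cite{jmp00}.

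\begin{lemma}[Lossless projection]\label{lem:proj}
Given $\bb\in\R^n$, one can compute in time $O(|\mathbb E|\log^3n)$ a vector $\Pi(\bb)\in\X(5k,2g)$ such that
\begin{equation}\label{eq:proj}
\|\bb-\Pi(\bb)\|\le\|\bb-\bx\|\qquad\text{for all }\bx\in\X(k,g).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau(S)=\sum_{i\notin S}b_i^2$, let $S^\star$ minimize $\tau$ over $\M(k,g)$, and put $\tau^\star=\tau(S^\star)$. Adding nodes if necessary, we may assume $|S^\star|\ge g$. Then $S^\star$ is the node set of a forest with exactly $g$ trees and at most $k-g$ edges.

Compute $\tau_0=\tau(\mathrm T(\bb))$. If $\tau_0=0$, return $\bb$. Otherwise we construct a second set in $\M(4k,2g)$, and restrict $\bb$ to whichever of the two sets has the smaller value of $\tau$. If $\tau_0\le\tau^\star$, then~\eqref{eq:proj} holds. So in the analysis we assume $\tau^\star<\tau_0\le7\tau^\star$, and show that the second set has $\tau\le\tau^\star$.

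Put $h=\tau_0/(28n^3)$, give node $i$ the prize $p_i=1+\lfloor\min\{b_i^2,2\tau_0\}/h\rfloor$, and let $p(S)=\sum_{i\notin S}p_i$. Then $p(S^\star)\le\tau^\star/h+n$. Moreover,
\begin{equation}\label{eq:unclip}
h\,p(S)<2\tau_0\quad\Longrightarrow\quad\tau(S)\le h\,p(S),
\end{equation}
because in this case no node outside $S$ has $b_i^2\ge2\tau_0$. For an integer $c\ge4n$, run the forest algorithm with all edge costs equal to $c$. Let the result have node set $S_c$ and $e_c$ edges, so that $|S_c|\le e_c+g$. With $K=2k-g$, inequality~\eqref{eq:pcsf} gives
\begin{equation}\label{eq:lagr}
p(S_c)+\frac c2(e_c-K)\le p(S^\star)-\frac{cg}2\le\frac{\tau^\star}h-n .
\end{equation}

\textbf{Case 1}: $e_{4n}\le K$. By~\eqref{eq:lagr}, $h\,p(S_{4n})\le\tau^\star+4n^2h\le(1+1/n)\tau^\star$. By~\eqref{eq:unclip}, the same bound holds for $\tau(S_{4n})$. Add the outside node with the largest $b_i^2$, if there is one. This multiplies $\tau$ by at most $1-1/n$, and gives a set in $\M(2k+1,g+1)$ with $\tau\le\tau^\star$.

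\textbf{Case 2}: $e_{4n}>K$. Since $\tau^\star/h<28n^3$, inequality~\eqref{eq:lagr} forces $e_c\le K$ at $c=56n^3$. (If this test fails, then $\tau_0\le\tau^\star$ and we use $\mathrm T(\bb)$.) Bisection finds an integer $c\ge 4n$ with $e_c>K\ge e_{c+1}$. Choose $a\in[0,1)$ with $ae_c+(1-a)e_{c+1}=K$. Averaging~\eqref{eq:lagr} at $c$ and $c+1$ with these weights gives
\begin{equation}\label{eq:mix}
a\,p(S_c)+(1-a)\,p(S_{c+1})\le\frac{\tau^\star}h-n+\frac K2\le\frac{\tau^\star}h .
\end{equation}
If $a>1/2$, then $e_c<2K$, so $S_c\in\M(4k,g)$. Also $\tau(S_c)\le\tau^\star$ by~\eqref{eq:lagr} and~\eqref{eq:unclip}, so we take $S_c$.

If $a\le1/2$, list a closed Euler tour of each tree of the forest on $S_c$, with the root at both ends. Concatenate the tours into a cyclic sequence of length $l\le2e_c+g$. Let $W$ be the set of nodes in a window of $\lceil al\rceil$ consecutive entries. A window meets a tour either in one interval, or in a prefix and a suffix that both contain the root. Hence $\gamma(W)\le g$. Since $e_{c+1}+2ae_c\le2K$, we have $|S_{c+1}\cup W|\le2K+2g=4k$, and so $S_{c+1}\cup W\in\M(4k,2g)$. A uniformly random window contains each node of $S_c$ with probability at least $a$. Therefore
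\[
\mathrm E\,p(S_{c+1}\cup W)\le(1-a)\,p(S_{c+1})+a\,p(S_{c+1}\cup S_c)\le\tau^\star/h
\]
by~\eqref{eq:mix}. We find the best window in time $O(n)$ by sliding it with one counter per node. By~\eqref{eq:unclip}, it satisfies $\tau(S_{c+1}\cup W)\le\tau^\star$.

In total we make one tail call and $O(\log n)$ forest calls with $O(\log n)$-bit inputs.
\end{proof}

We abbreviate $\M_j=\M(5jk,2jg)$. This family contains every union of at most $j$ sets from $\M(5k,2g)$.

\section{Problem Statement and Algorithm}

Let $f^\star=\min\{f(\bx):\bx\in\X(k,g)\}$ and $\Delta=f(\mathbf 0)-f^\star$. We have two goals: to find a structured vector of cost at most $f^\star+\epsilon$, and to estimate a true vector $\bx\in\X(k,g)$ at which the restricted gradient is small.

The algorithm is given curvature bounds $0<m\le L$ (Definition~\ref{def:rsc} below) and a slack $\nu\in(0,1]$. With $\kappa=L/m$, it sets
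\begin{equation}\label{eq:par}
\begin{gathered}
B=\Big\lceil4\sqrt{(1+1/\nu)\kappa}\,\Big\rceil,\qquad N=B^2,\qquad\theta=1/B,\qquad r=\lceil(1+\nu)\kappa\rceil,\\
\omega=L\theta^2,\qquad\beta=7L\theta,\qquad\lambda=m-14\omega,\qquad\lambda_0=m-16\omega .
\end{gathered}
\end{equation}
Thus $\theta\le1/6$, $\beta\theta=7\omega$, $\omega\le m/32$ and $\lambda_0\ge m/(1+\nu)$. The state includes a list $Z=(\bz_1,\dots,\bz_N)$ of vectors in $\X(5k,2g)$. Its mean, variance and penalized cost are
\[
\zb=\frac1N\sum_j\bz_j,\qquad V(Z)=\frac1N\sum_j\|\bz_j-\zb\|^2,\qquad\Psi(Z)=f(\zb)+\frac{\lambda_0}2V(Z).
\]
We often use the identity $\frac1N\sum_j\|\bz_j-\by\|^2=\|\zb-\by\|^2+V(Z)$. Lists are shortened by a derandomized form of Maurey's sampling argument~\cite{pisier81}; see~\cite{ssz10} for an earlier use of that argument in sparse optimization.

\begin{lemma}[Thinning]\label{lem:thin}
For $J\subseteq[N]$ let $U(J)=c_0+\sum_{j\in J}c_j+\Lambda\|\sum_{j\in J}\bz_j-\bp\|^2$, where $\Lambda\ge0$. For $1\le s<N$, one can find in time $O(n+(N-s)Nk)$ a set $J=\textsc{Thin}(U,s)$ of size $s$ with
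\[
U(J)\le c_0+\frac sN\sum_{j=1}^Nc_j+\Lambda\|s\zb-\bp\|^2+\Lambda\min\{s,N-s\}\,V(Z).
\]
\end{lemma}

\begin{proof}
For $|K|\ge s$, let $Q(K)$ be the average of $U$ over the $s$-subsets of $K$. Let $\zb(K)$ and $V(K)$ be the mean and variance of the sublist indexed by $K$. For $|K|>s$, the variance formula for sampling without replacement gives
\[
Q(K)=c_0+\frac s{|K|}\sum_{j\in K}c_j+\Lambda\|s\zb(K)-\bp\|^2+\Lambda\frac{s(|K|-s)}{|K|-1}V(K).
\]
So $Q([N])$ is at most the claimed bound. Also $Q(K)$ is the average of $Q(K\setminus\{j\})$ over $j\in K$. Start from $K=[N]$ and repeatedly delete the index that minimizes $Q(K\setminus\{j\})$. Then $Q$ never increases, and $Q(K)=U(K)$ once $|K|=s$. If we maintain the sums over $K$ of $c_j$, $\bz_j$, $\|\bz_j\|^2$ and $\langle\bz_j,\bp\rangle$, together with $\|\sum_{j\in K}\bz_j\|^2$, then each candidate takes time $O(k)$.
\end{proof}

\begin{algorithm}[t]
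\caption{\alg}\label{alg:ap}
\begin{algorithmic}[1]
\State $Z^0=(\mathbf 0,\dots,\mathbf 0)$, $\bv=\bw=\mathbf 0$;
\For{$i=0,\dots,t-1$}
\State $Z=Z^i$, \ $\by=(1-\theta)\zb+\theta\bw$, \ $\bu_0=(1-2\theta)\bv+2\theta\by$;
\For{$j=1,\dots,B$}
\State $\bb_j=\big[\lambda\by-\nabla f(\by)+\beta\big(\bu_0-(1-\theta)\bu_{j-1}\big)\big]/(\lambda+\beta\theta)$;
\State $\ba_j=\Pi(\bb_j)$, \ $\bu_j=(1-\theta)\bu_{j-1}+\theta\ba_j$;
\EndFor
\State $\bw'=\theta\sum_{j=1}^B\ba_j$, \ $\bv'=\theta\sum_{j=1}^B\bu_{j-1}$;
\State $J=\textsc{Thin}(U,N-B)$ with $U$ from~\eqref{eq:U};
\State $Z^{i+1}=\big((\bz_j)_{j\in J},\ba_1,\dots,\ba_B\big)$, \ $\bw=\bw'$, \ $\bv=\bv'$;
\EndFor
\State $Z=$ the list among $Z^0,\dots,Z^t$ with the smallest $\Psi$;\label{line:best}
\State $J=\textsc{Thin}(U_{\rm out},r)$ with $U_{\rm out}$ from~\eqref{eq:Uout};
\State \textbf{return} $\bx^{\rm opt}=\zb(J)$ and $\bx^{\rm est}=\zb_{\mathrm T(\zb)}$
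\end{algorithmic}
\end{algorithm}

\alg\ is shown in Algorithm~\ref{alg:ap}. Each iteration evaluates one gradient, at an extrapolated point $\by$. This defines the quadratic model
\[
\ell(\bz)=f(\by)+\langle\nabla f(\by),\bz-\by\rangle+\frac\lambda2\|\bz-\by\|^2 .
\]
The inner loop uses that gradient to produce $B$ new model-sparse vectors. They replace $B$ old members of the list, and the survivors are chosen by thinning with
\begin{equation}\label{eq:U}
U(J)=\frac1N\Big(\sum_{j\in J}\ell(\bz_j)+\sum_{j=1}^B\ell(\ba_j)\Big)+\frac L{2N^2}\Big\|\sum_{j\in J}\bz_j+B\bw'-N\by\Big\|^2 .
\end{equation}
At the end, the best list yields two outputs. The estimate $\bx^{\rm est}$ is the tail approximation of its mean. The vector $\bx^{\rm opt}$ is the mean of $r$ of its members, chosen by thinning with
\begin{equation}\label{eq:Uout}
U_{\rm out}(J)=\frac1r\sum_{j\in J}\langle\nabla f(\zb),\bz_j-\zb\rangle+\frac L{2r^2}\Big\|\sum_{j\in J}\bz_j-r\zb\Big\|^2 .
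\end{equation}

Several ingredients have precedents. Averaging sparse projections of long gradient steps is the idea behind block Frank--Wolfe and weak proximal methods~\cite{ahhl17,garber26}. The extrapolation is in the style of Nesterov~\cite{nesterov04}, and the reuse of one gradient in an inner loop follows conditional gradient sliding~\cite{lz16}. The variance penalty is a list form of the squared $k$-support norm relaxation~\cite{afs12}, whose rounding has been studied for sparse ridge regression~\cite{pwe15,yl26}. Our addition is to let this penalty pay for deletions in every iteration. As a result the list never grows, and $f$ is evaluated only at model-sparse points.

\section{Theoretical Analysis of \alg\ under RSC/RSS condition}

\begin{definition}[Restricted Strong Convexity/Smoothness]\label{def:rsc}
Let $D_f(\bx,\by)=f(\bx)-f(\by)-\langle\nabla f(\by),\bx-\by\rangle$. The function $f$ is $(m,L,\M)$-RSC/RSS if
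\begin{equation}\label{eq:rsc}
\frac m2\|\bx-\by\|^2\le D_f(\bx,\by)\le\frac L2\|\bx-\by\|^2
\end{equation}
whenever $\supp(\bx)\cup\supp(\by)$ is contained in a member of $\M$.
\end{definition}

Throughout this section $f$ is $(m,L,\M_{N+B})$-RSC/RSS. The set $\X(k,g)$ is a finite union of subspaces on which $f$ is strongly convex, so $f^\star$ is attained at some $\xs\in\X(k,g)$.

Consider one iteration. Write $Z=Z^i$ and $Z'=Z^{i+1}$, with means $\zb$ and $\zb'$, and let $\bv,\bw$ denote the values at the start of the iteration. The vector $\bw$ is always the mean of $B$ members of $Z$, so $\by$ is a combination of members of $Z$. Hence~\eqref{eq:rsc} applies to the pairs $(\zb,\by)$, $(\xs,\by)$ and $(\zb',\by)$. The vectors $\bv$ and $\bu_j$ may be dense, but they are never passed to $f$.

\begin{lemma}\label{lem:inner}
The inner loop satisfies
\[
\theta\sum_{j=1}^B\ell(\ba_j)+\frac\beta2\Big[\|\bw'-\bv'\|^2+(1-2\theta)\|\bv'-\bv\|^2+(1-\theta)\|\xs-\bv'\|^2\Big]\le f^\star+\frac\beta2(1-2\theta)\|\xs-\bv\|^2 .
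\]
\end{lemma}

\begin{proof}
Define
\[
\varphi(\bu)=\frac\beta2\Big[(1-2\theta)\|\bu-\bv\|^2+2\theta\|\bu-\by\|^2\Big]=\varphi(\bu_0)+\frac\beta2\|\bu-\bu_0\|^2 .
\]
The function $\bz\mapsto\theta\ell(\bz)+\varphi((1-\theta)\bu_{j-1}+\theta\bz)$ equals $\frac12\theta(\lambda+\beta\theta)\|\bz-\bb_j\|^2$ plus a constant. By~\eqref{eq:proj}, its value at $\ba_j$ is at most its value at $\xs$. Since $\varphi$ is quadratic with Hessian $\beta\mathbf I$, this reads
\[
\theta\ell(\ba_j)+\varphi(\bu_j)\le\theta\ell(\xs)+(1-\theta)\varphi(\bu_{j-1})+\theta\varphi(\xs)-\frac\beta2\theta(1-\theta)\|\xs-\bu_{j-1}\|^2 .
\]
Sum over $j=1,\dots,B$, and apply Jensen's inequality to the mean $\bv'$ of $\bu_0,\dots,\bu_{B-1}$:
\begin{equation}\label{eq:sum}
\theta\sum_j\ell(\ba_j)+\varphi(\bu_B)-\varphi(\bu_0)+\varphi(\bv')+\frac\beta2(1-\theta)\|\xs-\bv'\|^2\le\ell(\xs)+\varphi(\xs).
\end{equation}
Summing $\bu_j-\bu_{j-1}=\theta(\ba_j-\bu_{j-1})$ gives $\bu_B-\bu_0=\bw'-\bv'$, so $\varphi(\bu_B)-\varphi(\bu_0)=\frac\beta2\|\bw'-\bv'\|^2$. Next, $\varphi(\bv')\ge\frac\beta2(1-2\theta)\|\bv'-\bv\|^2$. Finally, $\lambda+2\beta\theta=m$, so the lower bound in~\eqref{eq:rsc} gives
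\[
\ell(\xs)+\varphi(\xs)\le f^\star+\frac\beta2(1-2\theta)\|\xs-\bv\|^2 .
\]
Substituting these three facts into~\eqref{eq:sum} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $\Phi(Z)=f(\zb)+\frac\lambda2V(Z)=\Psi(Z)+\omega V(Z)$. Let $E_i$ be the value of
\[
\Phi(Z^i)-f^\star+2\omega\|\bw-\bv\|^2+\frac{7\omega}2(1-\theta)\|\xs-\bv\|^2
\]
after $i$ iterations. Then
\[
E_{i+1}\le\Big(1-\frac\theta2\Big)E_i-\frac\theta2\big(\Psi(Z^i)-f^\star\big).
\]
\end{lemma}

\begin{proof}
The average of $\ell$ over the list $Z$ is
\begin{equation}\label{eq:avg}
\frac1N\sum_j\ell(\bz_j)=\Phi(Z)-D_f(\zb,\by)+\frac\lambda2\|\zb-\by\|^2 ,
\end{equation}
which is at most $\Phi(Z)$ because $\lambda\le m$. The same identity holds for $Z'$. Together with the upper bound in~\eqref{eq:rsc} and $\lambda\ge0$, it shows that $\Phi(Z')$ is at most the average of $\ell$ over $Z'$ plus $\frac L2\|\zb'-\by\|^2$. That sum is exactly $U(J)$.

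Apply Lemma~\ref{lem:thin} with $s=N-B$ and $\Lambda=L/(2N^2)$. We have $(N-B)\zb+B\bw'-N\by=B(\bw'-\bw)$, $\Lambda B^2=\omega/2$ and $\Lambda B=\theta\omega/2$. Hence
\[
\Phi(Z')\le(1-\theta)\Phi(Z)+\theta^2\sum_{j=1}^B\ell(\ba_j)+\frac\omega2\|\bw'-\bw\|^2+\frac{\theta\omega}2V(Z).
\]
Bound the second term by $\theta$ times the inequality of Lemma~\ref{lem:inner}, using $\beta\theta=7\omega$. Bound the third term by means of
\[
\|\bw'-\bw\|^2\le3\big(\|\bw'-\bv'\|^2+\|\bv'-\bv\|^2+\|\bw-\bv\|^2\big).
\]
The resulting coefficient of $\|\bv'-\bv\|^2$ is $\frac\omega2(3-7(1-2\theta))\le0$, and that of $\|\bw'-\bv'\|^2$ is $-2\omega$. Rearranging gives
\[
E_{i+1}\le(1-\theta)\big(\Phi(Z)-f^\star\big)+\frac{\theta\omega}2V(Z)+\frac{3\omega}2\|\bw-\bv\|^2+\frac{7\omega}2(1-2\theta)\|\xs-\bv\|^2 .
\]
The first two terms add up to $(1-\frac\theta2)(\Phi(Z)-f^\star)-\frac\theta2(\Psi(Z)-f^\star)$. For the last two, use $\frac32\le2(1-\frac\theta2)$ and $1-2\theta\le(1-\frac\theta2)(1-\theta)$.
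\end{proof}

\begin{theorem}\label{thm:opt}
Let $\nu\in(0,1]$, take the parameters in~\eqref{eq:par}, and let $f$ be $(m,L,\M_{N+B})$-RSC/RSS. After $t$ iterations, the list $Z$ chosen in Line~\ref{line:best} and the output $\bx^{\rm opt}\in\X(5rk,2rg)$ satisfy
\begin{equation}\label{eq:main}
f(\bx^{\rm opt})\le\Psi(Z)\le f^\star+\frac54\exp\Big(-\frac t{2B}\Big)\Delta .
\end{equation}
In particular, for $0<\epsilon\le\Delta/2$, cost $f^\star+\epsilon$ is reached with $O(\sqrt{\kappa/\nu}\,\log(\Delta/\epsilon))$ evaluations of $f$ and $\nabla f$. If one evaluation takes time $T_f$ and $\nu$ is fixed, then the total time is
\[
O\Big(\big(\sqrt\kappa\,T_f+\kappa|\mathbb E|\log^3n+\kappa^2k\big)\log(\Delta/\epsilon)\Big).
\]
\end{theorem}

\begin{proof}
Every multiple of $\xs$ is feasible, so $\langle\nabla f(\xs),\xs\rangle=0$ and $\Delta=D_f(\mathbf 0,\xs)\ge\frac m2\|\xs\|^2$. Since $\omega\le m/32$, it follows that $E_0\le\Delta+\frac{7\omega}2\|\xs\|^2\le\frac54\Delta$.

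If $\Psi(Z^i)\le f^\star$ for some $i\le t$, the second inequality in~\eqref{eq:main} is immediate. Otherwise Lemma~\ref{lem:outer} gives $E_{i+1}\le(1-\theta/2)E_i$ for all $i<t$. Then $\Psi(Z^t)-f^\star\le E_t\le(1-\theta/2)^tE_0$, and the second inequality follows again.

For the first inequality, use~\eqref{eq:rsc} and then Lemma~\ref{lem:thin} with $s=r$:
\[
f(\bx^{\rm opt})\le f(\zb)+U_{\rm out}(J)\le f(\zb)+\frac L{2r}V(Z)\le\Psi(Z),
\]
since $L/r\le m/(1+\nu)\le\lambda_0$. The vector $\bx^{\rm opt}$ is a mean of $r$ vectors in $\X(5k,2g)$, so it lies in $\X(5rk,2rg)$.

One iteration takes time $O(T_f+B|\mathbb E|\log^3n+BNk)$, and $t=\lceil2B\ln(5\Delta/(4\epsilon))\rceil$ iterations suffice. The final thinning takes time $O(n+N^2k)$, which is absorbed because $t\ge B$.
\end{proof}

\begin{remark}
For fixed $\nu$, the number of gradients has the order that is optimal already for unconstrained problems~\cite{nesterov04}. The number of projections is $O(\kappa\log(\Delta/\epsilon))$ and is not accelerated. Garber~\cite{garber26} proves that acceleration of the projection count is impossible in a related oracle model for convex problems.
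\end{remark}

\section{Theoretical Analysis of \alg\ under WRSC condition}

We now turn to the estimation error, under the condition used for \textsc{Graph-Mp}.

\begin{definition}[Weak Restricted Strong Convexity~\cite{cz16,ylz14}]
Let $\xi>0$ and $0<\delta<1$. The function $f$ is $(\xi,\delta,\M)$-WRSC if
\[
\|\bx-\by-\xi\nabla_Sf(\bx)+\xi\nabla_Sf(\by)\|\le\delta\|\bx-\by\|
\]
for all $S\in\M$ and all $\bx,\by$ supported in $S$.
\end{definition}

\begin{lemma}[cf.~\cite{ylz14}]\label{lem:wrsc}
A $(\xi,\delta,\M)$-WRSC function is $(m,L,\M)$-RSC/RSS with $m=(1-\delta)/\xi$ and $L=(1+\delta)/\xi$.
\end{lemma}

\begin{proof}
Let $\bh=\bx-\by$ and $s\in(0,1]$. Apply WRSC to the pair $\by+s\bh$, $\by$, and take the inner product with $\bh$. This gives $sm\|\bh\|^2\le\langle\nabla f(\by+s\bh)-\nabla f(\by),\bh\rangle\le sL\|\bh\|^2$. Now integrate over $s$.
\end{proof}

Conversely, RSC/RSS implies WRSC with $\xi=2/(m+L)$ and $\delta=(\kappa-1)/(\kappa+1)$. This is the usual contraction of a gradient step~\cite{nesterov04}, applied on each subspace.

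\begin{theorem}\label{thm:est}
Let $\delta\in(0,1)$ be arbitrary and $\xi>0$. Put $m=(1-\delta)/\xi$, $L=(1+\delta)/\xi$ and $\nu=1$, so that $N+B\le51\kappa$. Let $f$ be $(\xi,\delta,\M_{N+B})$-WRSC. After $t$ iterations, $\bx^{\rm est}\in\X(5k,g)$, and for every $\bx\in\X(k,g)$,
\begin{equation}\label{eq:est}
\|\bx^{\rm est}-\bx\|\le6\sqrt\kappa\,\exp\Big(-\frac t{4B}\Big)\|\bx\|+\frac{36\,\xi}{1-\delta}\|\nabla_If(\bx)\|,
\end{equation}
where $I=\arg\max_{S\in\M(8k,g)}\|\nabla_Sf(\bx)\|$. If $\nabla_If(\bx)\ne\mathbf 0$, the error is at most $\frac{37\xi}{1-\delta}\|\nabla_If(\bx)\|$ after time
\[
O\bigg(\big(\sqrt\kappa\,T_f+\kappa|\mathbb E|\log^3n+\kappa^2k\big)\log\Big(2+\frac{\|\bx\|}{\xi\|\nabla_If(\bx)\|}\Big)\bigg).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:wrsc}, Theorem~\ref{thm:opt} applies. Let $Z$ be the chosen list and put $\epsilon_t=\frac54\exp(-t/(2B))\Delta$. Let $G=\max_{S\in\M(6k,3g)}\|\nabla_Sf(\bx)\|$. Each set in $\M(6k,3g)$ splits into three sets in $\M(8k,g)$, so $G\le\sqrt3\,\|\nabla_If(\bx)\|$. Define $R\ge0$ by
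\[
R^2=\frac1N\sum_j\|\bz_j-\bx\|^2=\|\zb-\bx\|^2+V(Z).
\]
Each difference $\bz_j-\bx$ lies in $\X(6k,3g)$. Hence $|\langle\nabla f(\bx),\zb-\bx\rangle|\le\frac GN\sum_j\|\bz_j-\bx\|\le GR$. Using~\eqref{eq:main}, $f^\star\le f(\bx)$, the lower bound in~\eqref{eq:rsc} and $\lambda_0\ge m/2$, we get
\[
\epsilon_t\ge\Psi(Z)-f(\bx)\ge-GR+\frac m2\|\zb-\bx\|^2+\frac m4V(Z)\ge-GR+\frac m4R^2 .
\]
Therefore $R\le4G/m+2\sqrt{\epsilon_t/m}$.

Next we bound $\Delta$. By~\eqref{eq:rsc}, $f(\mathbf 0)\le f(\bx)+G\|\bx\|+\frac L2\|\bx\|^2$ and
\[
f^\star\ge f(\bx)-G\|\xs-\bx\|+\frac m2\|\xs-\bx\|^2\ge f(\bx)-\frac{G^2}{2m}.
\]
Thus $\Delta\le\frac m2(\sqrt\kappa\,\|\bx\|+G/m)^2$. Since $2\sqrt{5/8}<1.6$, we obtain
\[
\|\zb-\bx\|\le R\le1.6\sqrt\kappa\,\exp\Big(-\frac t{4B}\Big)\|\bx\|+5.6\,\frac Gm .
\]
By~\eqref{eq:tail}, $\|\bx^{\rm est}-\bx\|\le(1+\sqrt7)\|\zb-\bx\|$. This gives~\eqref{eq:est}, because $1.6(1+\sqrt7)<6$ and $5.6\sqrt3\,(1+\sqrt7)<36$.

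Finally, $m\sqrt\kappa\le1/\xi$. So the first term of~\eqref{eq:est} is at most $\|\nabla_If(\bx)\|/m$ once $t\ge4B\ln\big(2+6\|\bx\|/(\xi\|\nabla_If(\bx)\|)\big)$. The time bound follows as in Theorem~\ref{thm:opt}.
\end{proof}

\begin{remark}
We compare Theorem~\ref{thm:est} with the guarantee for \textsc{Graph-Mp}.

1) \textbf{Range of $\delta$.} The shrinkage rate in~\cite{cz16} is $\alpha=(1+\sqrt7)\sqrt{1-\eta^2}/(1-\delta)$, where $0<\eta=c_H(1-\delta)-\delta$ and $c_H\le1$ is the head approximation factor. Thus $\alpha^2\ge4(1+\sqrt7)^2\delta/(1-\delta)$, and $\alpha<1$ requires $\delta<1/54$. Theorem~\ref{thm:est} covers all $\delta<1$.

2) \textbf{Error level.} The set $I$ has $O(k)$ nodes, although the iterates have up to $O(\kappa k)$. The term $\|\nabla_If(\bx)\|/m$ is optimal up to an absolute constant. Indeed, for $f=\frac m2\|\cdot\|^2$ it equals $\|\bx\|$ at both $\bx$ and $-\bx$, and every output is at distance at least $\|\bx\|$ from one of these.

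3) \textbf{Order of the condition.} We assume WRSC on a larger model than the $\M(8k,g)$ stated in~\cite{cz16}. Theorem~\ref{thm:lb2} shows that growth linear in $\kappa$ is unavoidable. For $\delta<1/2$, the model $\M(11k,5g)$ suffices, by Lemma~\ref{lem:proj} and the standard analysis of hard thresholding~\cite{foucart11}. To see this, start at $\bx^0=\mathbf 0$, and let $\bb=\bx^i-\xi\nabla f(\bx^i)$ and $\bx^{i+1}=\Pi(\bb)$. Take $S\in\M(11k,5g)$ containing the supports of $\bx$, $\bx^i$ and $\bx^{i+1}$. Then~\eqref{eq:proj} gives $\|\bb_S-\bx^{i+1}\|\le\|\bb_S-\bx\|$, and so
\[
\|\bx^{i+1}-\bx\|\le2\|\bb_S-\bx\|\le2\delta\|\bx^i-\bx\|+2\xi\|\nabla_Sf(\bx)\| .
\]
\end{remark}

\section{Theoretical Analysis of Lower Bounds}

In this section an algorithm may be randomized and computationally unbounded. It accesses $f$ through at most $Q$ adaptive queries, each of which returns $f$ and $\nabla f$ at an arbitrary point of $\R^n$. We take $\mathbb G$ complete, so that $\M(k,g)$ consists of all sets of size at most $k$. We hide a random set inside a symmetric function, in the spirit of the query lower bounds for submodular maximization~\cite{fmv11}.

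Fix $\zeta\in(0,1/10]$, let $q=\lceil4/\zeta^2\rceil$ and $n=qk$, and split $[n]$ into $k$ blocks of size $q$. Let $S$ contain one uniformly random node from each block, chosen independently. Define
\[
\be=\mathbf 1_S/\sqrt k,\qquad\rho(\bx)=\langle\be,\bx\rangle-\zeta\|\bx\|,\qquad\psi(\bx)=\tfrac12\max\{\rho(\bx),0\}^2 .
\]

\begin{lemma}\label{lem:hide}
(a) The function $\psi$ is continuously differentiable, and for all $\bx,\bh\in\R^n$,
\[
-\zeta\|\bh\|^2\le2D_\psi(\bx+\bh,\bx)\le\min\big\{\|\bh\|^2,\ \langle\be,\bh\rangle^2+3\zeta\|\bh\|^2\big\}.
\]
(b) Let the differentiable function $f_0$ and the number $a$ be independent of $S$. On input $f_0-a\psi$, the output $\hat\bx$ of any algorithm satisfies $\rho(\hat\bx)\le0$ with probability at least $1-(Q+1)\exp(-\zeta^2k/2)$.
\end{lemma}

\begin{proof}
(a) Where $\rho\le0$ the gradient of $\psi$ is zero. Where $\rho>0$ it is $\rho(\bx)(\be-\zeta\bu)$, with $\bu=\bx/\|\bx\|$. So the gradient is continuous. Where $\rho>0$ we also have
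\[
\bh^\top\nabla^2\psi(\bx)\bh=\langle\be-\zeta\bu,\bh\rangle^2-\zeta\frac{\rho(\bx)}{\|\bx\|}\big(\|\bh\|^2-\langle\bu,\bh\rangle^2\big).
\]
In this region $\rho(\bx)\le\|\bx\|$ and $\langle\be,\bu\rangle>\zeta$, and the latter gives $\|\be-\zeta\bu\|\le1$. Also $\langle\be-\zeta\bu,\bh\rangle^2\le\langle\be,\bh\rangle^2+3\zeta\|\bh\|^2$. Hence the second derivative obeys the stated bounds. Since $\rho$ is concave, the region meets each line in an interval, and $\psi$ vanishes on the rest of the line. Integrating twice proves (a).

(b) Fix a unit vector $\bx$. Then $\sqrt k\,\langle\be,\bx\rangle\le\sum_{i\in S}|x_i|$. The right side is a sum of $k$ independent terms whose squared ranges add up to at most $1$. Its mean is $\|\bx\|_1/q\le\sqrt{k/q}\le\zeta\sqrt k/2$. By Hoeffding's inequality, $\Pr[\rho(\bx)>0]\le\exp(-\zeta^2k/2)$. By homogeneity this holds for every fixed $\bx$.

Now fix the random bits of the algorithm and run it on $f_0$. Its queries and its output are at most $Q+1$ points that do not depend on $S$. With the stated probability, $\rho\le0$ at all of them. Then $\psi$ and $\nabla\psi$ vanish at these points, and the run on $f_0-a\psi$ is identical.
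\end{proof}

\begin{theorem}[The factor $\kappa$ is necessary]\label{thm:lb1}
Let $\kappa\ge2$, $\nu\in(0,1)$ and $\zeta=\nu/(6\kappa)$. There is a random function $f$ that satisfies~\eqref{eq:rsc} on all of $\R^n$ with $L/m=\kappa$ and has the following property. Any algorithm whose output $\hat\bx$ has at most $(1-\nu)\kappa k$ nonzeros satisfies
\[
f(\hat\bx)\ge f^\star+\frac\nu2\Delta
\]
with probability at least $1-(Q+1)\exp(-\zeta^2k/2)$, where $\Delta>0$.
\end{theorem}

\begin{proof}
Let $a=1-(1+\zeta)/\kappa\in(0,1)$ and $f(\bx)=\frac12\|\bx\|^2-\langle\mathbf 1,\bx\rangle-a\psi(\bx)$. By Lemma~\ref{lem:hide}(a), inequality~\eqref{eq:rsc} holds with $m=1-a$ and $L=1+\zeta$, whose ratio is $\kappa$. For $s\ge0$,
\[
f(s\be)=\frac{s^2}2\big(1-a(1-\zeta)^2\big)-s\sqrt k,\qquad 1-a(1-\zeta)^2\le1-a+2\zeta\le\frac{1+\nu/2}\kappa .
\]
Minimizing over $s$ gives $\Delta=-f^\star\ge(1-\nu/2)\kappa k/2$. By Lemma~\ref{lem:hide}(b), $\psi(\hat\bx)=0$ with the stated probability. In that event each nonzero coordinate contributes at least $-\frac12$ to $f(\hat\bx)$, so
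\[
f(\hat\bx)\ge-\frac{(1-\nu)\kappa k}2\ge-\frac{1-\nu}{1-\nu/2}\,\Delta\ge-\Delta+\frac\nu2\Delta .\qedhere
\]
\end{proof}

The same instance on the edgeless graph with $g=k$ shows that $(1-\nu)\kappa g$ components do not suffice either. So both support parameters in Theorem~\ref{thm:opt} are optimal in the worst case, up to absolute constants. Unlike the result of~\cite{lmw26}, Theorem~\ref{thm:lb1} needs no complexity hypothesis and determines the leading constant. It does not imply that result, which concerns explicitly given least squares problems.

\begin{theorem}[The order $\kappa k$ is necessary]\label{thm:lb2}
Let $p\ge1$ be an integer and $\zeta=1/(120(p+1))$. There is a random function $f$ that is $(m,L,\M(pk,g))$-RSC/RSS with $L/m=5(p+1)$ and satisfies $\nabla f(\be)=\mathbf 0$, where $\be\in\X(k,g)$ is a unit vector. Nevertheless, the output of any algorithm satisfies $\|\hat\bx-\be\|^2\ge1-\zeta^2$ with probability at least $1-(Q+1)\exp(-\zeta^2k/2)$.
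\end{theorem}

\begin{proof}
Let $\sigma(\bx)=\langle\mathbf 1,\bx\rangle/\sqrt k$ and $a=(1-\zeta)^{-2}\le1+3\zeta$. Put
\[
f(\bx)=\frac12\|\bx\|^2+\frac1{2p}\big(\sigma(\bx)-1\big)^2-a\psi(\bx).
\]
Since $\sigma(\be)=1$ and $\nabla\psi(\be)=(1-\zeta)^2\be$, we have $\nabla f(\be)=\mathbf 0$.

Let $\bh$ have at most $pk$ nonzeros, so that $\sigma(\bh)^2\le p\|\bh\|^2$. Put $\bh'=\bh-\langle\be,\bh\rangle\be$ and $A=\|\bh'\|^2+\sigma(\bh)^2/p$. Writing $a\psi=\psi+(a-1)\psi$ and using the bounds of Lemma~\ref{lem:hide}(a), we get
\[
A-6\zeta\|\bh\|^2\le2D_f(\bx+\bh,\bx)\le(2+a\zeta)\|\bh\|^2\le\tfrac94\|\bh\|^2 .
\]
The vector $\bh'$ has at most $(p+1)k$ nonzeros, so $|\sigma(\bh')|\le\sqrt{p+1}\,\|\bh'\|$. As $\langle\be,\bh\rangle=\sigma(\bh)-\sigma(\bh')$, the Cauchy--Schwarz inequality gives $\langle\be,\bh\rangle^2\le(2p+1)A$. Hence $\|\bh\|^2\le(2p+2)A$. Thus~\eqref{eq:rsc} holds with $m=\frac1{2p+2}-6\zeta=\frac9{20(p+1)}$ and $L=\frac94$.

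Finally, if $\rho(\hat\bx)\le0$, then $\|\hat\bx-\be\|^2\ge\|\hat\bx\|^2-2\zeta\|\hat\bx\|+1\ge1-\zeta^2$. Lemma~\ref{lem:hide}(b) completes the proof.
\end{proof}

For example, $p=8$ gives $\kappa=45$ and $\delta=22/23$. So no algorithm with $\exp(o(k))$ queries can extend the \textsc{Graph-Mp} error bound to all $\delta<1$ while assuming WRSC only on $\M(8k,g)$.

\section{Application in Sparse and Low-Rank Optimization}

The analysis of the main loop uses only three things: property~\eqref{eq:proj}, inequality~\eqref{eq:rsc}, and the fact that the feasible set is closed under scalar multiples. It therefore applies to cardinality and rank constraints, for which the exact projection is available. Let $\|\bx\|_0$ denote the number of nonzeros of a vector, or the rank of a matrix. Matrices carry the Frobenius norm. Let $H_s$ keep the $s$ entries of largest magnitude, or the $s$ leading singular components.

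\begin{theorem}\label{thm:rank}
Let $\nu\in(0,1]$ and take the parameters in~\eqref{eq:par}. Suppose that~\eqref{eq:rsc} holds whenever $\|\bx-\by\|_0\le2Nk$. Let $f^\star=\min_{\|\bx\|_0\le k}f(\bx)$, $\Delta=f(\mathbf 0)-f^\star$ and $s=\lceil(1+\nu)\kappa k\rceil$. Run Algorithm~\ref{alg:ap} through Line~\ref{line:best} with $\Pi=H_k$, and return $\hat\bx=H_s(\zb-\nabla f(\zb)/L)$. Then $\|\hat\bx\|_0\le s$ and
\[
f(\hat\bx)\le f^\star+\frac54\exp\Big(-\frac t{2B}\Big)\Delta .
\]
\end{theorem}

\begin{proof}
The feasible set is closed and $f$ is coercive on it, so $f^\star$ is attained. Every pair to which Section 4 applies~\eqref{eq:rsc} has a difference with $\|\cdot\|_0\le(N+B)k$. Hence the bound on $\Psi(Z)$ in~\eqref{eq:main} holds with the same proof. It remains to show that $f(\hat\bx)\le\Psi(Z)$. We give the argument for matrices. For vectors, apply it to the corresponding diagonal matrices, with signed coordinate vectors as singular vectors.

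Let $\zb=\sum_i\sigma_i\bp_i\bq_i^\top$ be a singular value decomposition with all $\sigma_i>0$. Let $P_j$ be the orthogonal projector onto the column space of $\bz_j$, and put $\pi_i=\frac1N\sum_j\|P_j\bp_i\|^2$. Then $\pi_i\le1$, and $\sum_i\pi_i\le k$ because each $P_j$ has rank at most $k$. By the Cauchy--Schwarz inequality,
\[
\sigma_i^2=\Big(\frac1N\sum_j\langle P_j\bp_i,\bz_j\bq_i\rangle\Big)^2\le\pi_i\cdot\frac1N\sum_j\|\bz_j\bq_i\|^2 .
\]
So $\pi_i>0$ and $\sum_i\sigma_i^2/\pi_i\le\frac1N\sum_j\|\bz_j\|^2$. Subtracting $\|\zb\|^2$ gives
\[
\sum_i\sigma_i^2\Big(\frac1{\pi_i}-1\Big)\le V(Z).
\]

Let $c=(1+\nu)\kappa\ge1$ and $\pi_i'=\min\{1,c\pi_i\}$. Then $\sum_i\pi_i'\le s$ and $1/\pi_i'-1\le(1/\pi_i-1)/c$. The polytope of vectors with entries in $[0,1]$ and sum at most $s$ has integral vertices. Hence there is a random set $J$ with $|J|\le s$ and $\Pr[i\in J]=\pi_i'$. The matrix $\by=\sum_{i\in J}(\sigma_i/\pi_i')\bp_i\bq_i^\top$ has rank at most $s$ and mean $\zb$, and
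\[
\mathrm E\|\by-\zb\|^2=\sum_i\sigma_i^2\Big(\frac1{\pi_i'}-1\Big)\le\frac{V(Z)}c .
\]
The output $\hat\bx$ minimizes $\langle\nabla f(\zb),\cdot-\zb\rangle+\frac L2\|\cdot-\zb\|^2$ over matrices of rank at most $s$, and $\|\hat\bx-\zb\|_0\le s+Nk\le2Nk$. Therefore
\[
f(\hat\bx)\le f(\zb)+\mathrm E\Big[\langle\nabla f(\zb),\by-\zb\rangle+\frac L2\|\by-\zb\|^2\Big]\le f(\zb)+\frac L{2c}V(Z)\le\Psi(Z).\qedhere
\]
\end{proof}

\begin{remark}
1) \textbf{Cardinality.} Theorems~\ref{thm:rank} and~\ref{thm:lb1} locate a threshold at sparsity $\kappa k$. For fixed $\kappa\ge2$ and $\nu$, sparsity $\lceil(1+\nu)\kappa k\rceil$ is achieved with $O(\log(\Delta/\epsilon))$ queries, while sparsity $(1-\nu)\kappa k$ requires $\exp(\Omega(k))$ queries once $\epsilon<\nu\Delta/2$. Compared with~\cite{as22}, the number of gradients drops by a factor of order $\sqrt\kappa$. For $\nu=1$ our condition has order $2Nk\le89\kappa k$, which is no larger than the order used there. Our algorithm does take $k$, $m$ and $L$ as inputs.

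2) \textbf{Rank.} The rank bound does not depend on $\epsilon$, which answers the question left open in~\cite[Section 5]{as22}.
\end{remark}

\section{Conclusion and Future Work}

\alg\ extends the guarantee of \textsc{Graph-Mp} from nearly isometric cost functions to every restricted condition number, at an accelerated gradient rate, and adds a guarantee on the cost. Its support size, its error level and the order of its condition are optimal up to absolute constants. The results here are theoretical, and we have not tested the method empirically. Two questions remain: whether the constants $5$ and $2$ in Theorem~\ref{thm:opt} can be lowered in nearly-linear time, and whether the sharp factor in Theorem~\ref{thm:rank} can be reached without knowing $m$ and $L$.

\end{document}
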